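# Modification-Fair Cluster Editing Is W[1]-Hard for the Number of Mono-Colored Modifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Modification-Fair Cluster Editing, a graph with $n$ red and blue vertices must be turned into a disjoint union of cliques by at most $k$ edge modifications, so that both colors bear nearly the same number of modifications per vertex. Froese, Kellerhals, and Niedermeier gave a randomized $n^{O(\mu)}$-time algorithm, where $\mu$ bounds the number of modifications between vertices of equal color. They asked whether the problem is fixed-parameter tractable for $\mu$. We show that it is W[1]-hard, for every fairness tolerance and on graphs of maximum degree seven. Under the randomized Satisfiability Hypothesis, their exponent cannot be lowered to $O(\mu^{1-\varepsilon})$ for any $\varepsilon>0$. Both results also hold for the deletion variant.

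Our reduction starts from binary constraint satisfaction with $\Theta(\mu)$ constraints. We complement it with a randomized reduction back to counting solutions of instances with $O(\mu)$ constraints. For perfect fairness, we further prove W[1]-hardness when both color classes are independent sets, and W[1]-hardness of approximation within $n^{1-\varepsilon}$. The completion variant, in contrast, has a randomized fixed-parameter algorithm.

## 1 Introduction

Cluster Editing clusters a network by inserting and deleting few edges until every connected component is a clique. If the vertices belong to two groups, then these changes may fall mostly on one group. Froese, Kellerhals, and Niedermeier [7] introduced Modification-Fair Cluster Editing to prevent this: the average numbers of modifications at red and at blue vertices may differ by at most a tolerance $\delta$.

The problem is NP-hard, but its two kinds of modifications play different roles. Once the *mono-colored* modifications are fixed, it only remains to pair red clusters with blue clusters, which is a matching problem. Trying all sets of at most $\mu$ mono-colored modifications thus gives a randomized $n^{O(\mu)}$-time algorithm, however many modifications run between the groups [7]. Whether this enumeration can be replaced by a fixed-parameter algorithm is posed as an open problem in [7]. We answer this question and determine, under a hypothesis on satisfiability, how far the exponent can be reduced.

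**Related work.** We know of no earlier lower bound for the parameter $\mu$ beyond those inherited from the larger parameter $k$ [7]. Blaha et al. [2] study a different fairness notion, which constrains the composition of the clusters, under structural parameters.

Two hardness results are close to ours. Froese et al. [8] prove that Cluster Editing is W[1]-hard for the number of deletions. Their solutions complete large stars into cliques, so they have many mono-colored modifications under every two-coloring. Eiben, Koana, and Wahlström [6] prove that 3-Delta-matroid Parity is W[1]-hard. Our intermediate problem, in which a few triples are chosen subject to a matching condition, is of this kind. The main task here is to realize it in Cluster Editing, where any vertex set may become a cluster and where splitting a triangle is normally wasteful.

The Exponential Time Hypothesis (ETH), on which the running time bounds of [7] rest, has recently been refuted; see [12]. We use FPT $\ne$ W[1] and the Satisfiability Hypothesis (SH) of Stearns and Hunt [14] instead.

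**Our contributions.** Table 1 lists the results. Theorem 2 answers the question of [7] and shows that, under randomized SH, the exponent $O(\mu)$ is optimal up to a factor $\mu^{o(1)}$. It holds even without a fairness constraint. Theorem 7 shows that fairness is a second source of hardness: it makes the problem hard on graphs where a matching is an optimal colorblind clustering.

| Variant | Result for parameter $\mu$ | Ref. |
|---|---|---|
| Editing, Deletion | W[1]-hard for every $\delta$, maximum degree 7 | Thm. 2 |
| Editing, Deletion | no $2^{\mu^{O(1)}}n^{O(\mu^{1-\varepsilon})}$ time under SH | Thm. 2 |
| Editing | W[1]-hard for $\delta=0$ and independent color classes | Thm. 7 |
| Editing, Deletion | W[1]-hard to approximate within $n^{1-\varepsilon}$ for $\delta=0$ | Thm. 9 |
| Editing, Deletion | randomized reduction to counting with $56\mu$ binary constraints | Thm. 11 |
| Completion | randomized $2^{O(\mu\log\mu)}n^{O(1)}$ time | Thm. 13 |

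*Table 1: Overview of the results.*

Our reductions also locate the exponent without any hypothesis. Let $e\ge1$ be nondecreasing, and ignore factors that depend only on the parameter. Exponent $e(\mu)$ for our problem gives exponent $O(e(12h))$ for deciding binary constraint satisfaction with $h$ constraints. Exponent $e(h)$ for counting its solutions gives a randomized algorithm with exponent $O(e(56\mu))$ for our problem.

**Problem definition and initial observations.** Let $G$ have $n$ vertices and $m$ edges, with $V(G)=R\uplus B$. A set $S\subseteq\binom{V(G)}2$ is an *editing set* if toggling its pairs turns $G$ into a disjoint union of cliques, called *clusters*. Let $s_R$, $s_B$, and $s_\times$ count its red, blue, and bi-colored pairs, and put

$$d_R=2s_R+s_\times,\qquad d_B=2s_B+s_\times,\qquad \Delta(S)=\left|\frac{d_R}{|R|}-\frac{d_B}{|B|}\right|.$$

We call $S$ *perfectly fair* if $\Delta(S)=0$.

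> **Modification-Fair Cluster Editing**
>
> **Input:** A graph $G$ with $V(G)=R\uplus B$, integers $k,\mu\ge0$, and a rational $\delta\ge0$.
>
> **Question:** Is there an editing set $S$ with $|S|\le k$, $\Delta(S)\le\delta$, and $s_R+s_B\le\mu$?

The Deletion and Completion variants allow only deletions and only insertions, respectively.

Editing sets correspond to partitions of $V(G)$. The *gain* $g(C)$ of a vertex set $C$ is the number of edges inside $C$ minus the number of non-edges inside $C$. Comparing a partition with the partition into singletons gives the following.

**Observation 1.** *The editing set of a partition $\mathcal C$ has size $m-\sum_{C\in\mathcal C}g(C)$.*

**Parameterized complexity.** An instance of Binary CSP has variables $x$ with finite domains $D_x$, and $h$ constraints $(x,y,Q)$ with $x\ne y$ and $Q\subseteq D_x\times D_y$. A solution gives each variable a value so that every constraint receives a pair from its relation $Q$. We write $N$ for the size of the instance. The problem is W[1]-hard for $h$, since it expresses Multicolored Clique with $t$ classes by $\binom t2$ constraints.

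SH states that, for every $\varepsilon>0$, satisfiability of CNF formulas of length $L$ cannot be decided in $O(2^{L^{1-\varepsilon}})$ time [12, 14]. *Randomized SH* states the same for bounded-error algorithms.

## 2 Mono-Colored Modifications: Complexity

**Theorem 2.** *For every fixed $\delta\ge0$, Modification-Fair Cluster Editing and Deletion are W[1]-hard with respect to $\mu$. Unless SH fails, neither is solvable in $2^{O(\mu^c)}n^{O(\mu^{1-\varepsilon})}$ time for any constants $c,\varepsilon>0$. Under randomized SH, this bound extends to bounded-error algorithms. These statements hold even if all of the following are true:*

1. *$G$ has maximum degree seven, and $|R|=|B|$;*
2. *$G[R]$ and $G[B]$ are disjoint unions of cliques with at most three vertices;*
3. *every editing set of size at most $k$ is perfectly fair and consists of exactly $k$ deletions, exactly $\mu$ of them mono-colored.*

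By the last property, it does not matter whether $\mu$ is read as a budget or as a promise about the solutions.

We reduce from an intermediate problem. A *triple system* $(H,\mathcal T)$ consists of a bipartite graph $H$ with a red and a blue side, and a family $\mathcal T$ of pairwise disjoint mono-colored vertex triples. A *tiling* is a partition of $V(H)$ into edges of $H$ and members of $\mathcal T$. It *breaks* the triples that it does not use. The next two propositions are proved in Section 3.

**Proposition 3.** *Given a Binary CSP instance with $h$ constraints, one can compute in polynomial time a triple system that has a tiling if and only if the instance has a solution. Every tiling breaks exactly $2h$ triples of each color. The two sides have equal size, all degrees are at most three, vertices in triples have degree at most one, and no other vertex is isolated.*

**Proposition 4.** *Unless SH fails, Binary CSP is not solvable in $2^{O(h^c)}N^{O(h^{1-\varepsilon})}$ time for any constants $c,\varepsilon>0$. Under randomized SH, this extends to bounded-error algorithms.*

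We turn each triple into a triangle. Splitting a triangle loses one unit of gain per vertex, so we replace each edge of $H$ by a chain of small cliques that refunds this unit at both ends. To control all other clusterings, we assign prices to the vertices. These form a dual solution of the set-partitioning relaxation known as the cluster LP [4].

**Construction 1 (for Theorem 2).** Let $(H,\mathcal T)$ come from Proposition 3. We first build a graph $J$, whose vertices we call *nodes*. Make each triple a triangle. Replace each edge $uv$ of $H$ by a path $u,z_1,\dots,z_8,v$ with alternating colors. Assign weights $w$ and numbers $p$ as follows, where all nodes from $H$ have $w=p=1$.

| | $u$ | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ | $z_6$ | $z_7$ | $z_8$ | $v$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $w$ | 1 | 2 | 3 | 3 | 2 | 2 | 3 | 3 | 2 | 1 |
| $p$ | 1 | 1 | 5 | 4 | 2 | 2 | 4 | 5 | 1 | 1 |

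Any two consecutive nodes $a,b$ of such a path satisfy

$$w(a)w(b)=p(a)+p(b).\tag{1}$$

To obtain $G$, replace each node $a$ by a clique of $w(a)$ vertices of its color, its *bag*. Join the bags of adjacent nodes completely. Each vertex in the bag of $a$ has *price* $\big(p(a)+\binom{w(a)}2\big)/w(a)$. Let $\pi(C)$ be the total price of a vertex set $C$. Set $k:=m-\pi(V(G))$ and $\mu:=12h$. ◇

The budget $k$ is a nonnegative integer. Indeed, each path has 50 edges between its bags and total $p$-value 26, and each triple has three edges and total $p$-value three.

A *tile* is a triple or the union of the bags of two consecutive nodes on a path.

**Lemma 5.** *Every nonempty $C\subseteq V(G)$ satisfies $g(C)\le\pi(C)$, with equality if and only if $C$ is a tile.*

*Proof.* Put $\varphi(C):=g(C)-\pi(C)$. If $C$ is the union of the bags of a node set $U$, then

$$\varphi(C)=\sum_{ab\in\binom U2\cap E(J)}w(a)w(b)-\sum_{ab\in\binom U2\setminus E(J)}w(a)w(b)-\sum_{a\in U}p(a).\tag{2}$$

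By (1) and (2), tiles have $\varphi=0=\varphi(\emptyset)$. It therefore suffices to show that every nonempty set $C$ maximizing $\varphi$ is a tile.

First, $C$ is a union of bags, by the usual argument for twins (cf. [9]). If $v\in C$ and $v'\notin C$ shared a bag, then

$$\varphi(C\cup\{v'\})-\varphi(C)=\varphi(C)-\varphi(C\setminus\{v\})+1\ge1,$$

contradicting maximality. Let $U$ be the node set of $C$.

Next, we show that $U$ is a clique of $J$. For $a\in U$, let $W_a$ be the total weight of its neighbors in $U$. Removing the bag of $a$ does not increase $\varphi$, so

$$w(a)\big(W_a-(|C|-w(a)-W_a)\big)\ge p(a).$$

Equivalently,

$$2W_a\ge|C|-w(a)+\frac{p(a)}{w(a)}.\tag{3}$$

Suppose that $a,b\in U$ are distinct and nonadjacent, and let $\omega$ be the total weight of their common neighbors in $U$. Then $W_a+W_b\le|C|-w(a)-w(b)+\omega$. Adding (3) for $a$ and $b$ gives

$$q(a)+q(b)\le2\omega,\qquad\text{where } q:=w+p/w.\tag{4}$$

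Every node has $q\ge2$, and every node of weight three has $q\ge13/3$. Hence $\omega\ge2$. Since $J$ has no four-cycle, $a$ and $b$ have exactly one common neighbor. Its weight is at least two, so it is an inner node of a path, and $a,b$ are its two neighbors. Every inner node has a neighbor of weight three. Thus $q(a)+q(b)\ge2+13/3>6\ge2\omega$, contradicting (4).

So $U$ is a single node, an edge of a triangle, an edge of a path, or a triangle. In the first two cases, (2) gives $\varphi(C)<0$. In the last two, $C$ is a tile. ∎

**Lemma 6.** *$G$ has an editing set of size at most $k$ if and only if $(H,\mathcal T)$ has a tiling. Every such editing set consists of exactly $k$ deletions and has $s_R=s_B=6h$.*

*Proof.* By Observation 1 and Lemma 5, every editing set has size at least $k$, with equality exactly if all its clusters are tiles.

Consider a partition into tiles and a path $u,z_1,\dots,z_8,v$. Each inner node is paired with a neighbor on the path. Hence the pairs on this path are either

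$$z_1z_2,\ z_3z_4,\ z_5z_6,\ z_7z_8\qquad\text{or}\qquad uz_1,\ z_2z_3,\ z_4z_5,\ z_6z_7,\ z_8v.$$

The edges $uv$ whose paths are in the second state, together with the triples that are clusters, form a tiling. Conversely, each tiling yields a partition into tiles in this way.

Tiles are cliques, so no edge is inserted. Every mono-colored edge lies in a bag or in a triple. Bags are never split, and a broken triple loses all three edges. By Proposition 3, $s_R=s_B=3\cdot2h$. ∎

*Proof of Theorem 2.* Apply Proposition 3 and Construction 1. The sides of $H$ have equal size, and each path adds ten vertices of each color, so $|R|=|B|$. Vertices from $H$ have degree at most six in $G$. Vertices in the bags of $z_1,z_2,z_3,z_4$ have degrees $5,7,7,6$, and the other bags are symmetric. This gives property 1. Property 2 holds because colors alternate along the paths. Property 3 follows from Lemma 6 and $|R|=|B|$.

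We thus have, for every $\delta$, a polynomial-time reduction from Binary CSP to both variants with $\mu=12h$. This proves W[1]-hardness, and Proposition 4 gives the running time bounds. ∎

The instances above are hard regardless of fairness. We next show that perfect fairness causes hardness even when an optimal colorblind solution is at hand.

**Theorem 7.** *Modification-Fair Cluster Editing with $\delta=0$ is W[1]-hard with respect to $\mu$, even if $R$ and $B$ are independent sets, $k$ is the minimum size of an editing set, and an editing set of size $k$ without mono-colored modifications is given.*

**Construction 2 (for Theorem 7).** Take a Multicolored Clique instance with nonempty classes $V_1,\dots,V_t$, where $t\ge3$. Create a red and a blue copy of each class. Join the red copy of each $v\in V_i$ to the blue copy of $v$ and to the blue copies of its neighbors outside $V_i$. Add a blue vertex $v^*$ adjacent to all red copies. For each copied class $u_1,\dots,u_r$, add $r-1$ *connectors* of the opposite color, the $j$-th adjacent to $u_j$ and $u_{j+1}$. We call this graph the *core*. It has one more blue than red vertex.

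We now add components until $m-|R|-tn=0$. A copy of $K_{2t+2,2t+2}$ raises this quantity by $2t+2$, and a copy of $K_{2t+1,2t+1}$ minus an edge lowers it by one. So polynomially many properly two-colored copies suffice. Set $k:=m-|R|=tn$ and $\mu:=t^2$. ◇

**Lemma 8.** *Every editing set has size at least $k$. Equality holds exactly if all clusters induce complete bipartite graphs, one of them has $a$ red and $a+1$ blue vertices for some $a\ge0$, and all others have equally many red and blue vertices. Such an editing set is perfectly fair exactly if $a=t$.*

*Proof.* A cluster with $a$ red and $b$ blue vertices has gain at most

$$2ab-\binom{a+b}2=\frac{a+b-(b-a)^2}2,$$

with equality exactly if all $ab$ edges are present. The differences $b-a$ sum to one over all clusters. Thus the total gain is at most $(n-1)/2=|R|$, with equality exactly in the stated case.

In that case $s_B-s_R=a$, so $d_R=k-a$ and $d_B=k+a$. Perfect fairness means $(k-a)(|R|+1)=(k+a)|R|$, that is, $k=an$. ∎

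*Proof of Theorem 7.* After removing any one vertex from a copied class, the rest of the class can be matched with its connectors. The components outside the core have perfect matchings.

Choose any $v_i\in V_i$ for each $i$ and pair its two copies. This extends to a matching that misses only $v^*$, and gives an editing set of size $k$ without mono-colored modifications. If the $v_i$ form a clique, we can instead make one cluster of their $2t$ copies and $v^*$. By Lemma 8, this gives a perfectly fair editing set of size $k$. It has $\binom t2+\binom{t+1}2=\mu$ mono-colored modifications.

Conversely, take a perfectly fair editing set of size at most $k$. By Lemma 8, it has a cluster $C$ inducing $K_{t,t+1}$ such that $G-C$ has a perfect matching. The core has no perfect matching and $C$ is connected, so $C$ lies in the core. It contains no connector, as connectors have degree two. It cannot contain two vertices of one copied class, since then the $r-1$ connectors of that class would have at most $r-2$ neighbors in $G-C$. So $C$ consists of $v^*$ and one vertex from each copied class. Its red and blue vertices from $V_i$ are adjacent and hence are copies of the same vertex. These $t$ vertices form a clique. ∎

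For perfect fairness, even a much larger budget does not help.

**Theorem 9.** *For every fixed $\varepsilon>0$, it is W[1]-hard with respect to $\mu$ to distinguish between the following cases:*

1. *there is a perfectly fair editing set of at most $k\le n^\varepsilon$ modifications, all of them deletions and $\mu$ of them mono-colored;*
2. *every perfectly fair editing set has size at least $n/4$.*

**Construction 3 (for Theorem 9).** Take an instance $(G_0,k_0,\mu_0)$ from Theorem 2 with $n_0$ vertices. Let $\ell\ge\binom{n_0+3}2$ be minimal such that $q:=k_0+\ell$ is odd. Set $k:=q+1$, $\mu:=\mu_0+1$, and $L:=k^{\lceil1/\varepsilon\rceil}$.

Add a red path on three vertices, a red clique $X$, and a blue clique $Y$, with sizes chosen so that $|R|=L(q+2)$ and $|B|=Lq$. Join $X$ and $Y$ by a matching of $\ell$ edges. Then $n=2Lk$, so $k\le n^\varepsilon$, and $|X|,|Y|\ge Lq-n_0\ge n/4+1>\ell$. ◇

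*Proof of Theorem 9.* Suppose that $G_0$ has an editing set of size $k_0$. By Lemma 6, it has $d_R=d_B=k_0$. Delete in addition the matching and one edge of the path. The resulting $k$ deletions have $d_R=q+2$ and $d_B=q$, so the first case holds.

Now let $S$ be perfectly fair with $|S|<n/4$. Splitting $X$, or adding another vertex to it, costs at least $|X|-1\ge n/4$. So $X$ is a cluster, and likewise $Y$. Consequently $|S|\le\ell+\binom{n_0+3}2<2k$.

As $q$ and $q+2$ are coprime, perfect fairness gives $d_R=j(q+2)$ and $d_B=jq$ for an integer $j$. Thus $|S|=jk$, and so $|S|\le k$. The matching and the path use at least $\ell+1$ modifications. Hence the restriction of $S$ to $G_0$ is an editing set of size at most $k_0$. Every no-instance therefore leads to the second case. ∎

## 3 Tiling with Edges and Triples

This section proves Propositions 3 and 4. Each value of a variable is represented by a ring of triples, and choosing the value corresponds to breaking the ring.

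**Construction 4 (for Proposition 3).** We may assume that all domains are nonempty and that every variable occurs in a constraint. Let $x$ occur in the constraints $c_1,\dots,c_d$. For each $a\in D_x$, create a *ring* of $2d$ triples in the cyclic order

$$T_R(x,c_1,a),\ T_B(x,c_1,a),\ \dots,\ T_R(x,c_d,a),\ T_B(x,c_d,a),$$

where the subscript gives the color. Each triple consists of a *left* vertex, a *right* vertex, and a *port*. Join the right vertex of each triple to the left vertex of the next.

For each constraint $c=(x,y,Q)$, add the following:

- an edge between the ports of $T_R(x,c,a)$ and $T_B(y,c,b)$ for each $(a,b)\in Q$;
- a red *selector* vertex adjacent to the ports of all $T_B(x,c,a)$ with $a\in D_x$;
- a blue selector adjacent to the ports of all $T_R(y,c,b)$ with $b\in D_y$. ◇

**Lemma 10.** *This triple system has a tiling if and only if the Binary CSP instance has a solution. Every tiling breaks exactly $2h$ triples of each color.*

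*Proof.* Consider a tiling. All vertices of a broken triple are covered by edges. Its right vertex has only one neighbor, so the next triple is broken too. Thus each ring is entirely broken or entirely intact.

Fix a variable $x$ and one of its selectors. The selector must be matched, so some ring of $x$ is broken. Each ring of $x$ has a port whose only neighbor is this selector, so at most one is broken. Give $x$ the value $a_x$ of its broken ring.

For a constraint $c=(x,y,Q)$, the port of $T_R(x,c,a_x)$ is matched to the port of a broken triple, which must be $T_B(y,c,a_y)$. Hence $(a_x,a_y)\in Q$. Each of the $2h$ incidences between variables and constraints contributes one broken triple of each color.

Conversely, given a solution, break the rings of its values. Use all edges within these rings, match each selector to its broken ring, and use for each constraint the edge of the chosen pair. Together with the intact triples, this is a tiling. ∎

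*Proof of Proposition 3.* Construction 4 has equally many red and blue vertices. To bound the degrees, we apply the standard vertex splitting for matchings to each of its vertices in turn.

Let $v$ have incident edges $e_1,\dots,e_r$. Attach a path $v,v_1',v_1,\dots,v_r',v_r$ with alternating colors, and move the end of $e_i$ from $v$ to $v_i$. In a tiling, the vertices $v_i'$ are matched along the path. This leaves exactly one of $v,v_1,\dots,v_r$, and each choice is possible. If $v_i$ is left, then it must be covered by $e_i$. If $v$ is left, then it must be covered by a triple.

So tilings before and after the operation correspond, and they break the same triples. The operation adds $r$ vertices of each color, and the final degrees are as claimed. ∎

Proposition 4 is the counterpart under SH of a lower bound of Marx [11], which is stated under the ETH. We include a proof, following the routing argument of Curticapean et al. [5]. It uses the *Beneš network* [1] (see [10, Section 3.2]). For $r=2^d$, this layered graph has $r$ inputs, $r$ outputs, and $4dr$ edges. For every bijection from inputs to outputs, one can find in polynomial time vertex-disjoint paths that realize it and visit each layer once.

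*Proof of Proposition 4.* Suppose that such an algorithm exists, where without loss of generality $c\ge1$ and $\varepsilon<1$. A CNF formula of length $L$ can be converted into an equisatisfiable one with $s=O(L)$ variables and clauses in total, at most three literals per clause, and at most three occurrences per variable. Let $\gamma:=1/(4c)$, and let $r$ be a power of two with $s^\gamma\le r<2s^\gamma$.

Distribute the variables evenly over the inputs of the Beneš network, and the clauses evenly over its outputs. The occurrences form a bipartite multigraph between inputs and outputs, with maximum degree at most $b:=3\lceil s/r\rceil$. By Kőnig's edge coloring theorem, it splits into $b$ matchings. Route each matching along disjoint paths. Every occurrence now has a route, and each network vertex lies on at most $b$ routes.

Create a CSP variable for each network vertex. Its values assign a bit to every route through that vertex. At an input, keep only values that give the same bit to all occurrences of a formula variable. At an output, keep only values that satisfy the clauses placed there. For each network edge, add a constraint that its ends agree on the routes using it. This instance has a solution exactly if the formula is satisfiable.

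We have $h=O(s^\gamma\log s)$, and both $N$ and the construction time are $2^{O(s^{1-\gamma})}$. One call of the assumed algorithm thus decides satisfiability in time

$$2^{O(\sqrt s)}\cdot2^{O(s^{1-\gamma\varepsilon}\log s)}.$$

This contradicts SH, or randomized SH if the algorithm has bounded error. ∎

## 4 Limits of the Lower Bounds

We first show that, for the parameter $\mu$, the problem is no harder than counting with linearly many binary constraints.

**Theorem 11.** *Modification-Fair Cluster Editing and Deletion can be solved in randomized $2^{O(\mu\log\mu)}n^{O(1)}$ time, given an oracle that counts the solutions of Binary CSP instances with at most $56\mu$ constraints. The algorithm has no false positives and error probability at most $1/2$.*

Throughout this section, we encode the relevant properties of an editing set in one number. Let $\lambda(e)$ be $1$, $n^2$, or $n^4$ if the vertex pair $e$ is red, blue, or bi-colored, respectively, and add $n^6$ if $e\notin E(G)$. Then $\lambda(S):=\sum_{e\in S}\lambda(e)$ is less than $n^8$. Its digits in base $n^2$ are $s_R$, $s_B$, $s_\times$, and the number of insertions. So $\lambda(S)$ determines whether an editing set $S$ is a solution, in each of the three variants.

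The mono-colored part of a solution turns $G[R]$ and $G[B]$ into disjoint unions of cliques. By branching on induced three-vertex paths [3], we find in $3^\mu n^{O(1)}$ time some set of at most $\mu$ mono-colored modifications that does this, or we reject. Call the resulting mono-colored cliques *blocks*.

A cluster is *plain* if it is a block or the union of a red and a blue block. A *piece* is a nonempty intersection of a block with a non-plain cluster.

**Lemma 12.** *A solution has at most $8\mu$ pieces, and at most $12\mu$ pairs of pieces share a cluster. Every block that it splits has at most $2\mu+1$ vertices.*

*Proof.* Let $\sigma$ count the pairs within blocks that the solution separates. Let $\tau$ count the mono-colored pairs from different blocks that it puts into one cluster. Then $\sigma+\tau\le2\mu$.

Splitting a block $K$ into $d\ge2$ parts contributes at least $|K|-1\ge d/2$ to $\sigma$. This proves the last claim, and shows that at most $2\sigma$ pieces are proper subsets of blocks.

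Consider a non-plain cluster, and let $a$ be the larger of its numbers of red and blue pieces. If $a=1$, then it has at most two pieces, one of which is a proper subset of a block. There are at most $2\sigma$ such clusters. If $a\ge2$, then the cluster contributes at least $\binom a2$ to $\tau$. It has at most $2a\le4\binom a2$ pieces and at most $\binom{2a}2\le6\binom a2$ pairs of pieces. In total, there are at most $4\sigma+4\tau$ pieces and $2\sigma+6\tau$ pairs. ∎

The pieces thus interact in few pairs, but they also interact through the matching of all remaining blocks. We express that matching by a determinant, as in [13], and then split the determinant into pairwise terms.

*Proof of Theorem 11.* A *pattern* consists of positive integers $d_1,\dots,d_t$ with sum at most $8\mu$, where $t\ge0$, and a partition of the *slots* $(i,j)$ with $1\le i\le t$ and $1\le j\le d_i$. We require that slots with equal $i$ lie in different parts, and that at most $12\mu$ pairs of slots share a part. We try all $2^{O(\mu\log\mu)}$ patterns.

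Fix a pattern. Let $D_i$ consist of all ordered partitions of a block into $d_i$ nonempty sets, where for $d_i\ge2$ we only use blocks with at most $2\mu+1$ vertices. Then $|D_i|\le2^{O(\mu\log\mu)}n$. Write $K(x_i)$ for the block of $x_i\in D_i$. A tuple $x\in D_1\times\dots\times D_t$ with distinct blocks fills the slots with vertex sets, and so defines one cluster per part. By Lemma 12, every solution consists of the clusters of such a tuple, for some pattern, and of plain clusters on the remaining blocks.

*A generating polynomial.* Put $\ell(e):=\lambda(e)$ for non-edges and $\ell(e):=-\lambda(e)$ for edges. Let $\ell(C)$ be the sum over all pairs inside $C$. The editing set $S$ of a partition $\mathcal C$ satisfies

$$\lambda(S)=\lambda(E(G))+\sum_{C\in\mathcal C}\ell(C).$$

Let $\ell(x)$ be the sum of $\ell(C)$ over the clusters defined by $x$. It is a sum of $t$ terms that depend on one entry of $x$, and at most $12\mu$ terms that depend on two entries. We extend it to all tuples by setting a term of the second kind to zero when its two blocks coincide.

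Define a matrix $A$, indexed by the blocks, with indeterminates $y$ and $z_{KL}$. Its diagonal entries are $A_{KK}=z_{KK}y^{\ell(K)}$. For red $K$ and blue $L$, set

$$A_{KL}=z_{KL}y^{\ell(K\cup L)},\qquad A_{LK}=z_{LK}.$$

All other entries are zero. Let $A_x$ arise by deleting the rows and columns $K(x_1),\dots,K(x_t)$.

A nonzero term of $\det A_x$ comes from a permutation whose nontrivial cycles alternate in color. Its fixed points and its arcs from red to blue blocks define a partition into plain clusters, whose total $\ell$-value is the exponent of $y$. Every partition of the remaining blocks into plain clusters arises in this way, by using cycles of length at most two. With further indeterminates $u_{i,a}$, put

$$\Phi:=y^{\lambda(E(G))}\sum_x y^{\ell(x)}\det A_x\prod_{i=1}^tu_{i,x_i},$$

where $x$ ranges over the tuples with distinct blocks.

Different choices of tuple and permutation give different monomials in $u$ and $z$, so no terms cancel over any field. Hence $\Phi$ is a polynomial in $y$ of degree less than $n^8$. Its coefficient of $y^j$ is nonzero exactly if the pattern describes an editing set $S$ with $\lambda(S)=j$. Each coefficient has degree at most $n$ in $u$ and $z$.

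*Evaluation.* Choose a prime $P$ with $2n^8<P\le4n^8$, and substitute independent uniform elements of $\mathbb F_P$ for $u$ and $z$. By the Schwartz–Zippel lemma, with probability at least $1-2n/P\ge1/2$, a given nonzero coefficient stays nonzero and $A$ is invertible at $y=1$. If the latter fails, we skip the pattern. Otherwise, $y^{\lambda(E(G))}\det A$ is a nonzero polynomial of degree less than $n^8$. So we can find $n^8$ nonzero values of $y$ at which $A$ is invertible. We evaluate $\Phi$ at these values, interpolate, and accept if some nonzero coefficient has the $\lambda$-value of a solution as its exponent.

At each of these values, Jacobi's identity for complementary minors gives

$$\det A_x=\det A\cdot\sum_{\rho}\operatorname{sgn}(\rho)\prod_{i=1}^t(A^{-1})_{K(x_i),K(x_{\rho(i)})},$$

where $\rho$ ranges over the permutations of $\{1,\dots,t\}$. The right-hand side vanishes when two blocks of $x$ coincide. After substituting it into $\Phi$, we may therefore sum over *all* $x\in D_1\times\dots\times D_t$. For each $\rho$, it remains to compute a sum over $x$ of a product of at most $2t+12\mu\le28\mu$ factors, each depending on at most two entries of $x$.

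Regard the values of the factors as integers in $\{0,\dots,P-1\}$, and regard $x_1,\dots,x_t$ as CSP variables. For each factor $F(x_i,x_j)$, add a variable with domain $\{(a,b,r):1\le r\le F(a,b)\}$, and two constraints enforcing $a=x_i$ and $b=x_j$. Treat factors of one entry in the same way, with one constraint. The number of solutions of this instance, modulo $P$, is the required sum. The instance has at most $56\mu$ constraints and size $2^{O(\mu\log\mu)}n^{O(1)}$. ∎

Finally, the hardness in Theorem 2 does not extend to the Completion variant, although that variant is NP-hard [7].

**Theorem 13.** *Modification-Fair Cluster Completion can be solved in randomized $2^{O(\mu\log\mu)}n^{O(1)}$ time, without false positives and with error probability at most $1/2$.*

*Proof.* A solution completes every connected component and merges some components. The *type* of a component is its pair of numbers of red and blue vertices. The $\lambda$-value of the insertions between two components depends only on their types. So components of equal type are interchangeable.

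Consider a cluster of a solution that consists of $j\ge3$ components. At most one of them has more than $2\mu$ vertices. Indeed, such a component has more than $\mu$ vertices of some color, and this color cannot occur elsewhere in the cluster. Two such components would leave no color for a third.

Moreover, the cluster needs at least $j-2$ mono-colored insertions between its components, as one sees by picking one vertex from each. Since $j-1\le2(j-2)$, the numbers $j-1$ sum to at most $2\mu$ over all these clusters.

For each such cluster, guess the types of all its components except a largest one. There are $2^{O(\mu\log\mu)}$ guesses. Choose distinct components of the guessed types, if available, and merge them accordingly. For a correct guess, there is a solution in which every cluster consists of at most two of the current components.

Form the complete graph on the current components, and weight each edge by the $\lambda$-value of the insertions between its ends. Its matchings give completions of $G$ whose $\lambda$-value is the matching weight plus a known number. For polynomially bounded integer weights, the existence of a matching of a given exact weight can be decided in randomized polynomial time without false positives [13]. We run this test for every $\lambda$-value that a solution may have. ∎

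## 5 Conclusion

Few mono-colored modifications do not make Modification-Fair Cluster Editing fixed-parameter tractable unless FPT $=$ W[1]. Under randomized SH, the $n^{O(\mu)}$-time algorithm of [7] has a nearly optimal exponent. Without any hypothesis, the best exponent lies, up to constant factors and randomization, between those for deciding and for counting Binary CSP with $\Theta(\mu)$ constraints.

Some questions remain. Can the counting oracle in Theorem 11 be replaced by a decision oracle? Does Theorem 2 hold on planar graphs? Our proofs of Theorems 7 and 9 use perfect fairness, and it would be interesting to know which approximation ratios are achievable in $f(\mu)\,n^{O(1)}$ time for a fixed tolerance $\delta>0$.
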